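\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs,natbib}
\usepackage[a4paper,margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bbeta}{\bm\beta}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\MI}{\mathrm{MI}}

\begin{document}
\title{Residual Transfer Learning For High-dimensional Linear Regression: Minimax Rates For Every Class of Error Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Residual importance weighting aims to let a small target regression borrow from sources with distant coefficients, using only one-dimensional densities. Its oracle has a fast rate, but it uses the unknown target coefficients. We determine what distant sources contribute to a feasible estimator when they share the unknown error density of the target. The target design is Gaussian, and the class of error densities is arbitrary, subject to a variance bound and a continuity condition that enters through a logarithm. We show that the minimax error is that of a one-parameter problem: finding the sign of a slope with the help of a sample of pure errors. In this reduction the target sample size is divided by the sparsity, up to logarithmic factors, while the source sample size is not. The result also applies without sources, where it characterizes finite-sample adaptation to unknown errors. For densities of smoothness $\alpha<1$ we obtain sharp rates and attain them in polynomial time. In these rates the target and source sample sizes multiply, and there is an elbow at $\alpha=1/4$.
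\end{abstract}

\section{Introduction}
A small study is often accompanied by larger ones that were measured in the same way but concern a different relationship. Expression levels in two tissues may come from one assay, and incomes in two countries from one questionnaire. The regression coefficients then need not be close, while the errors may follow a common law. This paper asks how much the small study can gain.

We observe independent datasets $\mathcal S^{(k)}=\{(\bm x_i^{(k)},y_i^{(k)}),\,1\le i\le n_k\}$, $k=0,\cdots,K$, of \textit{i.i.d.} observations from
\begin{equation}\label{model}
y_i^{(k)}=(\bm x_i^{(k)})^\top\bbeta^{(k)}+\epsilon_i^{(k)} .
\end{equation}
The dataset $\mathcal S^{(0)}$ is the target and the others are sources. The aim is to estimate $\bbeta^{(0)}\in\mR^p$, which has at most $s_0$ nonzero entries. From the target alone, the LASSO has squared error $O_p(s_0\log p/n_0)$ \citep{BRT}.

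\subsection{Transfer learning through coefficients}
Write $\bm\delta^{(k)}=\bbeta^{(k)}-\bbeta^{(0)}$. For one source with $\|\bm\delta^{(1)}\|_1\le h$, the oracle Trans-Lasso of \cite{LCL} has rate
\[
\frac{s_0\log p}{n_0+n_1}+\frac{s_0\log p}{n_0}\wedge h\sqrt{\frac{\log p}{n_0}}\wedge h^2 ,
\]
which is minimax optimal for Gaussian errors. Once $h\gtrsim s_0\sqrt{\log p/n_0}$, it equals the LASSO rate, however large $n_1$ is.

\subsection{Transfer learning through residuals}
\cite{ZZL} proposed residual importance weighted transfer learning (RIW-TL) to make use of such distant sources. It gives a source observation the weight
\[
\omega_{\bm b}=\frac{f_\epsilon(y-\bm x^\top\bm b)}{f_{\epsilon^{(k)}}(y-\bm x^\top\bbeta^{(k)})},\qquad \bm b=\bbeta^{(0)},
\]
where $f_{\epsilon^{(k)}}>0$ is the source error density and $f_\epsilon$ is a chosen density with mean zero. With these weights known and trimmed, the effective sample size is at least of order $n_0+\sum_kn_k/\max\{\|\bm\delta^{(k)}\|,1\}$. When $\bm b$ is a pilot estimator, their bound for distant sources is no better than the error of the pilot. There is a structural reason. Integrating out $y$ gives
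\[
\mE\{\omega_{\bm b}\,(y-\bm x^\top\bbeta)^2\}=\int t^2f_\epsilon(t)\,dt+\mE\{\bm x^\top(\bbeta-\bm b)\}^2 ,
\]
so the weighted loss is minimized at whichever $\bm b$ was inserted. The question that motivated RIW-TL therefore remains.
\begin{center}
\textit{How much can the residuals of a distant source improve the rate for the target?}
\end{center}

If neither the coefficients nor the errors of a source are tied to the target, its responses say nothing about $\bbeta^{(0)}$. We therefore consider sources that share the target's error density $f$, which is known only to lie in a class $\cF$. Let $N$ be the combined size of these sources and the target.

The answer is given by a problem with one parameter. We observe $m$ pairs $(z_i,\theta z_i+\epsilon_i)$ with $z_i\sim N(0,1)$, together with $M$ further errors from $f$. Let $\rho_\cF(m,M)$ be the smallest $|\theta|$ whose sign can be found with probability $3/4$ for all $f\in\cF$. In the usual high-dimensional regime, specified in Section \ref{sec:prop}, we prove that
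\begin{equation}\label{main}
\rho_\cF\Big(\frac{Cn_0}{s_0},\,CN\Big)\ \lesssim\ \text{minimax $\ell_2$ error for }\bbeta^{(0)}\ \lesssim\ \rho_\cF\Big(\frac{cn_0}{s_0\log p},\,cN\Big).
\end{equation}
No symmetry, shape constraint or finite Fisher information is required of $\cF$.

\vspace{2mm}
\noindent\textbf{Difference between target-only estimation, transfer and a known density.}
Table \ref{tab} gives some consequences. For smoothness $\alpha=1/2$ and $s_0\log p=n_0^{o(1)}$, the LASSO rate is about $n_0^{-1}$ and the best target-only rate is about $n_0^{-3/2}$. One source of size $n_0^2$, at any distance, improves this to about $n_0^{-2}$.

\begin{table}[h]
\caption{Minimax squared errors with one distant source. Here $m=n_0/(s_0\log p)$ and $N=n_0+n_1$. Setting $N=n_0$ gives the target-only rate. The classes $\cF_\alpha$ are defined in Section \ref{sec:explicit}.}\label{tab}
\centering
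\begin{tabular}{lcc}
\toprule
\textbf{Error class}&\textbf{Unknown density}&\textbf{Known density}\\
\midrule
Contains $N(0,1)$&$m^{-1}$&$m^{-1}$\\[1ex]
$\cF_\alpha$, $1/4<\alpha<1$&$m^{-1/\alpha}+m^{-1}N^{-(2-2\alpha)/(2\alpha+1)}$&$m^{-1/\alpha}$\\[1ex]
$\cF_\alpha$, $0<\alpha<1/4$&$m^{-1/\alpha}+(mN)^{-2/(4\alpha+1)}$&$m^{-1/\alpha}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
Our main contribution is the reduction \eqref{main}, stated in Theorems \ref{upper} and \ref{lower}. The estimator in the upper bound is not told which sources share the target's errors, and the other sources may be arbitrary. The reduction also describes when one estimator can match a prescribed error at every density of a class (Corollary \ref{adapt}).

Second, we solve the one-dimensional problem for classes of bounded densities with a given spectrum, and prove a matching lower bound for the regression problem (Theorem \ref{spectral}). This gives Table \ref{tab} with no logarithmic loss. It also gives infinitely differentiable errors for which the rate drops abruptly at a critical source size.

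Third, we attain the rates for $\cF_\alpha$ in polynomial time (Theorem \ref{fast}). The procedure uses the same ingredients as RIW-TL: sample splitting, kernel estimates from source residuals, and the LASSO.

\subsection{Literature review}
Transfer through similar coefficients was developed by \cite{LCL}, \cite{TF} and \cite{He}, among others. \cite{CM} study the cost of adaptation with several sources. \cite{XWX} develop residual importance weights for quantile regression.

For a fixed density with finite Fisher information, not knowing the density costs nothing asymptotically \citep{Bickel}. Finite samples behave differently. \cite{CV} show that the two-point testing rate for a location parameter is nearly attainable over mixtures of symmetric log-concave densities, but not over all symmetric unimodal ones; see also \cite{WG}. The closest work is \cite{CS}. For $d$-dimensional regression they prove a lower bound by the Hellinger modulus at $d/n$ for a known symmetric unimodal density. They nearly attain it adaptively for mixtures of a few symmetric log-concave densities. Our results cover arbitrary classes, including those for which the known-density rate is unattainable, and they allow sparsity and sources. Their upper bounds allow more general designs, and their lower bound has no logarithmic loss.

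\cite{CC} found fast semiparametric rates for the centre of an unknown irregular signal in white noise. Our one-dimensional problem is a relative of likelihood-free testing, for which \cite{GP} established a product trade-off between the real and simulated sample sizes. Our kernel test is an $L_2$ statistic of the kind they use.

Several tools are borrowed. Estimation by tests on a net goes back to \cite{LeCam}, and voting over blocks is as in \cite{LM}. Discarding a candidate whose residuals depend on the covariates is the principle of regression depth \citep{RH}, also used by \cite{CS}. Our general lower bound combines the fact that noise-stable functions have low degree \citep{OD} with a dimension count known from quantum coding \citep{Nayak}. The polynomial-time method uses the LASSO with a nonlinear response \citep{PV} and resembles the residual descent of \cite{CS}.

\subsection{Organization of the paper and notations}
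Section \ref{sec:one} studies the one-dimensional problem and Section \ref{sec:red} gives the reduction. Section \ref{sec:explicit} derives explicit rates, Section \ref{sec:fast} gives the polynomial-time method, and Section \ref{sec:disc} discusses limitations. All proofs are in the supplements.

\textbf{Notations.} We write $[n]=\{1,\cdots,n\}$. For a vector, $\|\cdot\|$ is the $\ell_2$ norm, $\|\cdot\|_0$ counts nonzero entries, and $\|\bm v\|_{\bm\Sigma}^2=\bm v^\top\bm\Sigma\bm v$. For a function, $\|\cdot\|_q$ is the $L_q$ norm and $\hat f(\xi)=\int e^{i\xi x}f(x)dx$. Total variation and mutual information are denoted by TV and MI. The constants $c,C,C_1,\cdots$, and those in $\lesssim$ and $\asymp$, may depend on the bound $L$, the failure probability $\gamma$ and the smoothness $\alpha$ introduced below. We assume $p\ge2$.

\section{The One-dimensional Problem}\label{sec:one}
Fix $L,R\ge1$ and sparsity bounds $1\le s_k\le p$. Let $\bar N=\sum_{k=0}^Kn_k$.

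\begin{description}
\item[Condition 1.] The target covariates are $N(\bm 0,\bm\Sigma)$, where $\bm\Sigma$ is unknown with eigenvalues in $[1/L,L]$. There are an unknown $f\in\cF$ and an unknown $\cA\subseteq[K]$ with the following property. For $k\in\{0\}\cup\cA$, model \eqref{model} holds with errors of density $f$ independent of the covariates, $\|\bbeta^{(k)}\|_0\le s_k$, $\|\bbeta^{(k)}\|\le R$ and $\mE\{\bm x^{(k)}(\bm x^{(k)})^\top\}\preceq L\bI$.

\item[Condition 2.] Every $f\in\cF$ has mean zero and variance at most $L$. For some $\tau\in(0,1]$, we have $\|f-f(\cdot-u)\|_1\le\bar N^{-2}$ for all $f\in\cF$ and $|u|\le\tau$.
\end{description}

Sources outside $\cA$ may have any distribution. The contrasts are restricted only through $R$. Define
\[
N=n_0+\sum_{k\in\cA}n_k,\qquad s=\sum_{k=0}^Ks_k,\qquad D=s_0\log\frac{ep}{s_0},\qquad\Lambda=\log\frac{p\bar NR}{\tau}.
\]
Both $R$ and $\tau$ enter our bounds only through $\Lambda$. Any single density satisfies the continuity requirement for some $\tau$. A polynomially small $\tau$ already allows jumps, poles, narrow spikes and nowhere differentiable densities.

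\subsection{The sign radius}
Suppose that we observe
\begin{equation}\label{oneD}
(z_i,\ y_i=\theta z_i+\epsilon_i),\quad i\in[m],\qquad\text{and}\qquad e_1,\cdots,e_M .
\end{equation}
Here $z_i\sim N(0,1)$, the $\epsilon_i$ and $e_l$ have density $f$, and all these variables are independent. Call $r>0$ \textit{detectable} if some possibly randomized test finds the sign of $\theta$ with probability at least $3/4$, for both $\theta=\pm r$ and every $f\in\cF$. The \textit{sign radius} $\rho_\cF(m,M)$ is the infimum of the detectable $r$. It is nonincreasing in both arguments. Non-integer arguments are rounded down, and we drop the subscript when the class is clear.

\begin{proposition}\label{basic}
Under Condition 2, the following hold for every $M$.
($i$) If $m\ge3$, then $\rho(m,M)\le2\sqrt{L/(m-2)}$.
($ii$) If $\cF$ contains a density with Fisher information at most $L$, then $\rho(m,M)\ge1/(2\sqrt{Lm})$.
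($iii$) If $m\le\bar N$ and $\bar N>10$, then $\rho(m,M)\ge\tau/\bar N$.
\end{proposition}

Thus extra errors cannot improve the worst-case rate over a class that contains a regular density.

\subsection{From tests to residual scores}
For a finitely supported prior $\pi$ on $\cF$, let $q_\pi=\sum_f\pi(f)f^{\otimes(m+M)}$ be the marginal density of all the errors in \eqref{oneD}. Let $\bm z=(z_1,\cdots,z_m,0,\cdots,0)\in\mR^{m+M}$ and define the affinity
\[
A_\pi(m,M,t)=\mE_{\bm z}\int\sqrt{q_\pi(\bm v)\,q_\pi(\bm v+t\bm z)}\,d\bm v .
\]

\begin{lemma}\label{aff}
The affinity is nonincreasing in $t\ge0$. For each $\eta\in(0,1)$ there is an integer $J=J(\eta)$ such that:
($i$) if $r>\rho(m,M)$, then $A_\pi(Jm,JM,2r)\le\eta$ for every $\pi$;
($ii$) if $0<r<\rho(Jm,JM)$, then $A_\pi(m,M,2r)\ge1-\eta$ for some $\pi$.
\end{lemma}

A test for one slope is not enough for regression. Wrong candidates lie at all distances from $\bbeta^{(0)}$, and one source sample must serve against all of them. For a Borel function $\ell$ on $\mR^{m+M}$, which we call a \textit{score}, put
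\[
G_\ell(\bm v)=\sup_{t\ge t_0}\mP_{\bm z}\{\ell(\bm v+t\bm z)\ge\ell(\bm v)\}.
\]
When $G_\ell(\bm v)$ is small, the score prefers $\bm v$ to its perturbations at every scale above $t_0$.

\begin{lemma}\label{score}
Assume Condition 2. Let $m+M\le\bar N$ and $t_0>0$, and suppose that $A_\pi(m,M,t_0)\le\eta$ for every $\pi$. There is a random score $\ell$, drawn from finitely many densities $q_\pi$, such that for every $f\in\cF$ and $\bm v\sim f^{\otimes(m+M)}$ independent of $\ell$,
\[
\mE\,G_\ell(\bm v)\le C_0\sqrt\eta+3/\bar N ,
\]
where $C_0$ is an absolute constant.
\end{lemma}

\section{Residual Transfer Learning}\label{sec:red}
\subsection{The estimator}
We challenge a candidate $\bm b$ by comparing the residuals at a point $\bm a_0$ with those at its reflection $2\bm b-\bm a_0$. If $\bm b=\bbeta^{(0)}$, the two residual vectors are exchangeable, so no score can favour $\bm a_0$. This holds even when the score uses wrong source coefficients or wrong sources. We may therefore try all such choices.

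\vspace{2mm}
\noindent\textbf{Algorithm 1.} Fix a small constant $\eta$, let $J=J(\eta)$, and let $B=\lceil C_1s\Lambda\rceil$.
\begin{description}
\item[\normalfont\textit{Step 1.}] Call the sources and the first $\lceil n_0/2\rceil$ target observations \textit{auxiliary}. From the other target observations form $B$ disjoint blocks $(\bX_l,\bm Y_l)$ of size $Jm_0$, where $m_0=\lfloor n_0/(3JB)\rfloor$.

\item[\normalfont\textit{Step 2.}] For each $\cC\subseteq[K]$, put $M_\cC=\lfloor(n_0+\sum_{k\in\cC}n_k)/(2J)\rfloor$. Independently of the data, draw a score $\ell_\cC$ from Lemma \ref{score}, with sample sizes $(Jm_0,JM_\cC)$ and $t_0=4\rho(m_0,M_\cC)$.

\item[\normalfont\textit{Step 3.}] Let $\Gamma_k$ be a smallest $\tau/\bar N$-net of $\{\bbeta:\|\bbeta\|_0\le s_k,\|\bbeta\|\le R\}$. A \textit{witness} $W$ consists of a set $\cC$ and vectors $\bm a_k\in\Gamma_k$, $k\in\{0\}\cup\cC$. Let $\bm e_W$ list the residuals $y_i^{(k)}-(\bm x_i^{(k)})^\top\bm a_k$ of the first $JM_\cC$ auxiliary observations in these datasets.

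\item[\normalfont\textit{Step 4.}] Return a minimizer $\hat\bbeta$ of $\max_WV(\bm b,W)$ over $\bm b\in\Gamma_0$, where
\[
V(\bm b,W)=\frac1B\sum_{l=1}^B{\rm I}\Big\{\ell_\cC(\bm Y_l-\bX_l\bm a_0,\ \bm e_W)>\ell_\cC\big(\bm Y_l-\bX_l(2\bm b-\bm a_0),\ \bm e_W\big)\Big\}.
\]
\end{description}

All blocks use the same $\bm e_W$. This is why only the target sample size is divided by the sparsity.

\subsection{Properties of the estimator}\label{sec:prop}
\begin{theorem}[Upper bound for every class]\label{upper}
Assume Conditions 1 and 2, and let $\gamma\in(0,1)$. For suitable $\eta$ and $C_1$, if $n_0\ge Cs\Lambda$, then with probability at least $1-\gamma$,
\[
\|\hat\bbeta-\bbeta^{(0)}\|\le3\sqrt L\ \rho_\cF\Big(\frac{cn_0}{s\Lambda},\ cN\Big).
\]
\end{theorem}

By Proposition \ref{basic}, the squared error is $O(s\Lambda/n_0)$ even if $\cA$ is empty.

\begin{theorem}[Lower bound for every class]\label{lower}
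There is an absolute constant $C$ with the following property. Assume Condition 2 and $n_0\ge D\ge C$. Let $\cA$ be known, $\bm\Sigma=\bI$, and $\bbeta^{(k)}=\bm 0$ for $k\in\cA$. For every estimator $\check\bbeta$ there are $f\in\cF$ and an $s_0$-sparse $\bbeta^{(0)}$ with $\|\bbeta^{(0)}\|\le1$ such that, with probability at least $1/2$,
\[
\|\check\bbeta-\bbeta^{(0)}\|\ge\frac14\min\Big\{1,\ \rho_\cF\Big(\frac{Cn_0\Lambda}{D},\ CN\Big)\Big\}.
\]
\end{theorem}

When $s\asymp s_0$, $\Lambda\asymp\log(p/s_0)$ and $n_0\ge Cs_0\log p$, these theorems give \eqref{main}. With $K=0$ and $s_0=p$ they cover ordinary regression. Its minimax error is then $\rho_\cF(n_0/p,n_0)$, up to logarithmic factors in the first argument and constants elsewhere.

Fano's inequality is not available for Theorem \ref{lower}, since the relevant divergences may be infinite. We show instead that the square roots of the marginal likelihoods lie close to a subspace whose dimension is too small to separate the candidates.

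A worst-case rate can hide large gains at particular densities. The reduction describes these as well. Let $b:\cF\to[\tau/\bar N,1]$ be any benchmark, such as the error attainable when $f$ is known, and put $\cF(t)=\{f\in\cF:b(f)\le t\}$. Below, $t$ ranges over the values for which $\cF(t)$ is nonempty.

\begin{corollary}[Adaptation]\label{adapt}
Assume Conditions 1 and 2, $n_0\ge Cs\Lambda$ and $D\ge C$, and let $\gamma<1/2$. One estimator has error $O\{b(f)\}$ with probability $1-\gamma$ at every $f\in\cF$
\begin{align*}
\text{if}\quad&\rho_{\cF(t)}\big(cn_0/(s\Lambda),\,cN\big)\lesssim t\quad\text{for all }t,\\
\text{and only if}\quad&1\wedge\rho_{\cF(t)}\big(Cn_0\Lambda/D,\,CN\big)\lesssim t\quad\text{for all }t .
\end{align*}
\end{corollary}

\section{Explicit Rates}\label{sec:explicit}
For $j\ge0$, let $\mathcal B_j=\{\xi:2^j\le|\xi|<2^{j+1}\}$. Take any $\nu_j\ge0$ with $\sum_j\sqrt{\nu_j}\le1$. Let $\cF_\nu$ consist of the densities with mean zero, variance at most $L$, $f\le L$ and
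\[
\nu_j/L\le\int_{\mathcal B_j}|\hat f(\xi)|^2d\xi\le L\nu_j\qquad\text{for all }j .
\]
The class specifies how much fine structure $f$ has at each scale, but not where it lies. From now on $L$ exceeds an absolute constant. Define
\begin{equation}\label{info}
I_N(r)=r^2+\sum_{j\ge0}\nu_j\,\min(1,N2^{-j}\nu_j)\,\min(1,4^jr^2).
\end{equation}
The last factor measures the effect of a shift of size $r$ at scale $2^{-j}$. The middle factor is the fraction of that scale's energy that $N$ residuals reveal. The function $I_N$ is continuous and strictly increasing, and we write $r_N(\cdot)$ for its inverse.

\begin{theorem}[Rates for a given spectrum]\label{spectral}
Let $\cF=\cF_\nu$.

($i$) If $M\ge m\ge C$, then $\rho(m,M)\le r_M(C/m)$. Hence, under the conditions of Theorem \ref{upper}, $\|\hat\bbeta-\bbeta^{(0)}\|\le3\sqrt L\,r_N(Cs\Lambda/n_0)$ with probability at least $1-\gamma$.

($ii$) The conclusion of Theorem \ref{lower} holds with the lower bound $r_N(cD/n_0)/2$. Condition 2 is not needed for this.
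\end{theorem}

For $0<\alpha<1$, let $\cF_\alpha$ be the class with $\nu_j=(1-2^{-\alpha})^24^{-\alpha j}$. Its members have $L_2$ smoothness exactly $\alpha$. For large $L$, the class $\cF_{1/2}$ contains the centred uniform and exponential densities, as well as densities that are as rough as a Brownian path. The lower bound comes from densities of the latter kind.

\begin{corollary}\label{power}
Assume Condition 1 with $\cF=\cF_\alpha$, $s\lesssim s_0$ and $\log(\bar NR)\lesssim\log p\lesssim\log(p/s_0)$. Let $p$ and $m=n_0/(s_0\log p)$ be large. The minimax squared error, in probability, is of order
\[
m^{-1/\alpha}+
\begin{cases}
m^{-1}N^{-(2-2\alpha)/(2\alpha+1)},&1/4<\alpha<1,\\
\{mN\log(e+m^3/N)\}^{-1},&\alpha=1/4,\\
(mN)^{-2/(4\alpha+1)},&0<\alpha<1/4 .
\end{cases}
\]
The first term is the minimax rate when $f$ is known. It is reached if and only if $N\gtrsim m^{1+1/(2\alpha)}$.
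\end{corollary}

\noindent\textbf{The effective sample size.}
Pooling $N$ observations with identical coefficients multiplies the effective sample size by $N/n_0$. For $\alpha=1/2$, a source with unrelated coefficients multiplies it by $\sqrt{N/n_0}$, relative to the best target-only estimator, until the known-density rate is reached.

Gains are also possible with smooth errors. If only one $\nu_j$ is nonzero, every density in the class is band-limited and hence infinitely differentiable.

\begin{corollary}\label{jump}
Let $\nu_j=1$ when $2^j=Q$ and $\nu_j=0$ otherwise, where $N\le Q$ and $\log Q\lesssim\log p$. Under the other conditions of Corollary \ref{power}, the minimax squared error is of order $1/m$ if $mN\le cQ$, and of order $1/(mNQ)$ if $mN\ge CQ$.
\end{corollary}

A constant factor in the source size thus takes the rate from $1/m$ to $Q^{-2}$. This happens at $N\asymp Q/m$, far below the number $Q$ of oscillations that the density may have.

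\section{Residual Transfer in Polynomial Time}\label{sec:fast}
Take $K=1$, $n_1\ge n_0$ and $\cF=\cF_\alpha$. Put $w_j=\min(1,N2^{-j}\nu_j)$. For $t\le1$, let $\kappa_t$ be the kernel whose Fourier transform is $1$ on $(-1,1)$, $w_j$ on each $\mathcal B_j$ with $2^j\le1/t$, and zero elsewhere. It is a linear combination of $O\{\log(2/t)\}$ sinc functions. Let $H$ keep the $101s_0$ entries of largest modulus of a vector and set the rest to zero.

\vspace{2mm}
\noindent\textbf{Algorithm 2.} Let $r=r_N(C_2s_0\log p/n_0)$ and $t_l=1.1^lr$. Let $l_0$ be the largest $l$ with $t_l\le1$. For $k=0,1$, fit the LASSO to half of $\mathcal S^{(k)}$ with penalty $C_3\sqrt{\log p/n_k}$, and apply $H$ to obtain $\bm b_k$. For $l=l_0,\cdots,1$, carry out the following steps on fresh observations.
\begin{description}
\item[\normalfont\textit{Step 1.}] Compute $M'=\lfloor n_1/(8l^2)\rfloor$ source residuals $\hat e_i$ at $\bm b_1$, and put $g(x)=-\sum_i\kappa'_{t_l}(x-\hat e_i)/M'$.

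\item[\normalfont\textit{Step 2.}] For $k=0,1$, take $n'=\lfloor n_0/(8l^2)\rfloor$ observations of $\mathcal S^{(k)}$. Let $\hat{\bm\theta}_k$ be the LASSO regression of $g(y-\bm x^\top\bm b_k)$ on $\bm x$, with penalty $\lambda=C_3\,l\,\|g\|_2\sqrt{\log(pl)/n'}$.

\item[\normalfont\textit{Step 3.}] Replace $\bm b_k$ by $H\{\bm b_k+(t_l/4)\hat{\bm\theta}_k/\|\hat{\bm\theta}_k\|\}$, with $\bm 0/0=\bm 0$.
\end{description}
The output is $\bm b_0$. There are enough fresh observations because $\sum_l1/(8l^2)<1/4$.

\begin{theorem}[Convergence rate in polynomial time]\label{fast}
Assume Condition 1 with $\cA=\{1\}$, $s_1\le s_0$ and any $R$. Suppose that the source covariates are also centred Gaussian, with covariance eigenvalues in $[1/L,L]$. For suitable $C_2$ and $C_3$, if $n_0\ge4C_2s_0\log p$, then $\|\bm b_0-\bbeta^{(0)}\|\le r$ with probability at least $1-\gamma$. The algorithm solves $O(\log n_0)$ LASSO problems, and $r^2$ has the order displayed in Corollary \ref{power}.
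\end{theorem}

The bound does not depend on the contrast, and the two covariance matrices need not be similar. By Theorem \ref{spectral}, it is optimal whenever $\log p\lesssim\log(p/s_0)$.

\section{Discussion}\label{sec:disc}
The residuals of a distant source can improve the rate for the target by a power of the sample size. They do so by locating fine structure in the error density that the target is too small to find. The size of the gain is determined by the one-dimensional problem \eqref{oneD}. For Gaussian errors there is none, in agreement with \cite{LCL}.

The results have several limitations. The target design is Gaussian, and a useful source must share the error density exactly. For a general class, the two sides of \eqref{main} differ by a logarithmic factor in the first argument. The upper bound involves the total sparsity $s$, so it is most useful for a bounded number of sources. Algorithm 1 proves attainability but is not computationally efficient. The statistical query lower bound of \cite{CS} suggests that no efficient algorithm can match it for every class.

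\begin{thebibliography}{99}\small
\bibitem[Bickel(1982)]{Bickel} Bickel, P.J. (1982). On adaptive estimation. \textit{Ann. Statist.} 10, 647--671.
\bibitem[Bickel et~al.(2009)]{BRT} Bickel, P.J., Ritov, Y., Tsybakov, A.B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \textit{Ann. Statist.} 37, 1705--1732.
\bibitem[Castillo and Cator(2011)]{CC} Castillo, I., Cator, E. (2011). Semiparametric shift estimation based on the cumulated periodogram for non-regular functions. \textit{Electron. J. Stat.} 5.
\bibitem[Chakraborty and Maity(2026)]{CM} Chakraborty, A., Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.
\bibitem[Compton and Schramm(2026)]{CS} Compton, S., Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.
\bibitem[Compton and Valiant(2025)]{CV} Compton, S., Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.
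\bibitem[Gerber and Polyanskiy(2022)]{GP} Gerber, P.R., Polyanskiy, Y. (2022). Likelihood-free hypothesis testing. arXiv:2211.01126.
\bibitem[He et~al.(2024)]{He} He, Z., Sun, Y., Liu, J., Li, R. (2024). TransFusion: covariate-shift robust transfer learning for high-dimensional regression. \textit{AISTATS}.
\bibitem[Le~Cam(1973)]{LeCam} Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \textit{Ann. Statist.} 1, 38--53.
\bibitem[Li et~al.(2022)]{LCL} Li, S., Cai, T.T., Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. \textit{J. R. Stat. Soc. B} 84, 149--173.
\bibitem[Lugosi and Mendelson(2020)]{LM} Lugosi, G., Mendelson, S. (2020). Risk minimization by median-of-means tournaments. \textit{J. Eur. Math. Soc.} 22, 925--965.
\bibitem[Nayak(1999)]{Nayak} Nayak, A. (1999). Optimal lower bounds for quantum automata and random access codes. \textit{FOCS}.
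\bibitem[O'Donnell(2014)]{OD} O'Donnell, R. (2014). \textit{Analysis of Boolean Functions}. Cambridge University Press.
\bibitem[Plan and Vershynin(2016)]{PV} Plan, Y., Vershynin, R. (2016). The generalized Lasso with non-linear observations. \textit{IEEE Trans. Inform. Theory} 62, 1528--1537.
\bibitem[Raskutti et~al.(2010)]{RWY} Raskutti, G., Wainwright, M.J., Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. \textit{J. Mach. Learn. Res.} 11, 2241--2259.
\bibitem[Rousseeuw and Hubert(1999)]{RH} Rousseeuw, P.J., Hubert, M. (1999). Regression depth. \textit{J. Amer. Statist. Assoc.} 94, 388--402.
\bibitem[Sion(1958)]{Sion} Sion, M. (1958). On general minimax theorems. \textit{Pacific J. Math.} 8, 171--176.
\bibitem[Stein(1970)]{Stein} Stein, E.M. (1970). \textit{Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}. Princeton University Press.
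\bibitem[Tian and Feng(2023)]{TF} Tian, Y., Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. \textit{J. Amer. Statist. Assoc.} 118, 2684--2697.
\bibitem[Wang and Gao(2026)]{WG} Wang, Q., Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.
\bibitem[Xing et~al.(2026)]{XWX} Xing, X., Wang, Y., Xu, W. (2026). Beyond source-level transfer: sample-level learning for high-dimensional quantile regression. arXiv:2610.09722.
\bibitem[Zhao et~al.(2023)]{ZZL} Zhao, J., Zheng, S., Leng, C. (2023). Residual importance weighted transfer learning for high-dimensional linear regression. arXiv:2311.07972.
\end{thebibliography}

\clearpage
\begin{center}{\Large\bf Supplements}\end{center}
\setcounter{section}{0}\renewcommand\thesection{S.\arabic{section}}
\setcounter{equation}{0}\renewcommand\theequation{A.\arabic{equation}}

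\section{Proofs in Section \ref{sec:one}}
\subsection{Proof of Proposition \ref{basic}}
Apply Chebyshev's inequality given the $z_i$. The sign of $\sum_iz_iy_i$ is wrong with probability at most $\mE\{L/(r^2\sum_iz_i^2)\}=L/\{r^2(m-2)\}$. This proves ($i$).

If $r$ is detectable, then for each $f$ the laws under $\theta=\pm r$ satisfy ${\rm TV}\ge1/2$. Fisher information at most $L$ gives $\|\sqrt f-\sqrt{f(\cdot-u)}\|_2^2\le Lu^2/4$, and hence ${\rm TV}^2\le mLr^2$. This proves ($ii$). If $r\le\tau/\bar N$, then ${\rm TV}\le m\{\mP(2r|z_1|>\tau)+\bar N^{-2}\}\le5/\bar N<1/2$. This proves ($iii$). \qed

\subsection{Proof of Lemma \ref{aff}}
Put $\psi=\sqrt{q_\pi}$ and $P_tg(\bm v)=\mE g(\bm v+t\bm z)$. By Plancherel's theorem,
\[
A_\pi(m,M,t)=\langle\psi,P_t\psi\rangle=(2\pi)^{-(m+M)}\int\exp\Big(-\frac{t^2}2\sum_{i\le m}\xi_i^2\Big)|\hat\psi(\bm\xi)|^2d\bm\xi ,
\]
which is nonincreasing in $t$. Also, $A_\pi(m,M,2r)$ is the Hellinger affinity between the $\pi$-mixtures of the laws of \eqref{oneD} under $\theta=r$ and $\theta=-r$.

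($i$) Some $r'\le r$ is detectable. A majority vote over $J$ independent copies has both error probabilities at most $e^{-J/8}$ under every $f$, and hence under the mixtures. By the Cauchy--Schwarz inequality on the two decision regions, $A_\pi(Jm,JM,2r')\le2e^{-J/16}$. Take $J$ large and use monotonicity.

($ii$) Suppose that all the affinities are below $1-\eta$. Then the two mixtures have ${\rm TV}>\eta$ for every $\pi$, so the Bayes error with equally likely signs is below $(1-\eta)/2$. The randomized tests form a convex weak-$*$ compact set, on which the Bayes risk is affine and continuous. It is also affine in $\pi$. By the minimax theorem \citep{Sion}, one test has sign-averaged error at most $(1-\eta)/2$ for every $f$.

Multiplying the $z_i$ and the answer by a common random sign makes its two error probabilities equal. A majority vote over $J$ copies then has error at most $e^{-J\eta^2/2}\le1/4$ for large $J$. Thus $r\ge\rho(Jm,JM)$, a contradiction. \qed

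\subsection{Proof of Lemma \ref{score}}
We use the maximal theorem for symmetric diffusion semigroups \citep[Chapter III]{Stein}. For the heat semigroup it states that $\|\sup_{t\ge0}|P_tg|\|_2\le C_*\|g\|_2$, with $C_*$ independent of the dimension.

Fix $\pi$ and let $\psi=\sqrt{q_\pi}$. Where $\psi(\bm v)>0$, Markov's inequality gives $G_{q_\pi}(\bm v)\le\sup_{t\ge t_0}P_t\psi(\bm v)/\psi(\bm v)$. Since $P_t=P_{(t^2-t_0^2)^{1/2}}P_{t_0}$ and $\|\psi\|_2=1$,
\begin{equation}\label{bayes}
\int G_{q_\pi}q_\pi\le\Big\|\sup_{t\ge0}P_tP_{t_0}\psi\Big\|_2\le C_*\|P_{t_0}\psi\|_2=C_*A_\pi(m,M,\sqrt2t_0)^{1/2}\le C_*\sqrt\eta .
\end{equation}

Next we remove the prior. The histogram of $f$ on a grid of width $\tau$ is within $\tau^{-1}\int_{|u|\le\tau}\|f-f(\cdot-u)\|_1du\le2\bar N^{-2}$ of $f$ in $L_1$. By the variance bound, these histograms are totally bounded in $L_1$. Hence $\cF$ has a finite $5\bar N^{-2}$-net $\cF'\subseteq\cF$.

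Consider the convex hull of the vectors $(\mE_fG_{q_\pi})_{f\in\cF'}$ as $\pi$ varies. It meets the open orthant $(-\infty,2C_*\sqrt\eta)^{\cF'}$. Otherwise a separating hyperplane would give a prior $\pi'$ on $\cF'$ with $\int G_{q_\pi}q_{\pi'}\ge2C_*\sqrt\eta$ for all $\pi$, contradicting \eqref{bayes} at $\pi=\pi'$. A point of the intersection defines the random score. Replacing $f\in\cF$ by a nearest member of $\cF'$ changes the law of $\bm v$ by at most $3/\bar N$ in total variation. As $0\le G_\ell\le1$, the lemma follows with $C_0=2C_*$. \qed

\section{Proofs in Section \ref{sec:red}}
\subsection{Proof of Theorem \ref{upper}}
Choose $\eta$ with $4C_0\sqrt\eta\le\gamma/2$. For large $C$ we have $m_0\ge3$, so Proposition \ref{basic} gives $\tau/\bar N\le\rho(m_0,M_\cC)<\infty$. Lemma \ref{aff}($i$) with $r=2\rho(m_0,M_\cC)$ shows that the scores in Step 2 exist. Write $\rho_*=\rho(m_0,M_\cA)$. Since $|\Gamma_k|\le(3pR\bar N/\tau)^{s_k}\le e^{2s_k\Lambda}$ and $K\le s$, there are at most $e^{3s\Lambda}$ witnesses.

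\textbf{Step 1.} We move the true coefficients onto the nets. Changing a coefficient vector by $\bm u$ with $\|\bm u\|\le\tau/\bar N$ changes the law of one observation by at most
\[
\mP(|\bm x^\top\bm u|>\tau)+\bar N^{-2}\le(L+1)\bar N^{-2}
\]
in total variation. We may therefore assume that $\bbeta^{(k)}\in\Gamma_k$ for $k\in\{0\}\cup\cA$. This costs $(L+1)/\bar N$ in probability and $\tau/\bar N\le\rho_*$ in error.

From now on we condition on the scores and the auxiliary data. The blocks remain independent. Let $\bm\epsilon_l$ be the error vector of block $l$.

\textbf{Step 2.} Take $\bm b=\bbeta^{(0)}$ and any witness. The two residual vectors in block $l$ are $\bm\epsilon_l\pm\bX_l(\bbeta^{(0)}-\bm a_0)$. The matrix $\bX_l$ is symmetric in distribution and independent of $\bm\epsilon_l$, so each indicator has mean at most $1/2$. By Hoeffding's inequality, $\max_WV(\bbeta^{(0)},W)<5/8$ except with probability $e^{3s\Lambda-B/32}$.

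\textbf{Step 3.} Let $W^*$ be the witness with $\cC=\cA$ and $\bm a_k=\bbeta^{(k)}$. Then $\bm e=\bm e_{W^*}$ consists of true errors. Put
\[
\bar G=\mE\{G_{\ell_\cA}(\bm\epsilon_1,\bm e)\mid\ell_\cA,\bm e\}.
\]
By Lemma \ref{score} and Markov's inequality, $\bar G\le1/4$ except with probability $\gamma/2+12/\bar N$.

Suppose that $\bar G\le1/4$, and let $\bm b\in\Gamma_0$ satisfy $\|\bm b-\bbeta^{(0)}\|_{\bm\Sigma}\ge2\rho_*$. The residual vectors compared by $W^*$ are $\bm\epsilon_l$ and $\bm\epsilon_l+2\bX_l(\bbeta^{(0)}-\bm b)$. The perturbation is $N(\bm 0,t^2\bI)$ with $t\ge4\rho_*=t_0$. Each indicator thus has mean at least $1-\bar G\ge3/4$. By Hoeffding's inequality, $V(\bm b,W^*)>5/8$ for all such $\bm b$, except with probability $e^{3s\Lambda-B/32}$.

On these events $\|\hat\bbeta-\bbeta^{(0)}\|_{\bm\Sigma}<2\rho_*$. Including Step 1, the error is at most $(2\sqrt L+1)\rho_*$. The total failure probability is at most $\gamma/2+(L+13)/\bar N+2e^{3s\Lambda-B/32}$, which is below $\gamma$ for large $C_1$ and $C$. \qed

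\subsection{Proof of Theorem \ref{lower}}
We need a standard packing: there is a set $\Theta$ of $s_0$-sparse unit vectors, at mutual distances at least $1$, with
\begin{equation}\label{pack}
\log|\Theta|\ge D/32 .
\end{equation}
If $p\ge16s_0$, a random support of size $s_0$ shares more than $s_0/2$ elements with a fixed one with probability at most $2^{s_0}(s_0/p)^{s_0/2}\le(s_0/p)^{s_0/4}$. A greedy choice of normalized indicator vectors gives \eqref{pack}. If $p<16s_0$, then $D<4s_0$. In that case take at least $e^{s_0/8}$ normalized sign vectors on $s_0$ coordinates, at Hamming distances at least $s_0/4$.

Put $\eta=1/32$, $m=\min\{n_0,\lceil128n_0\Lambda/D\rceil\}$ and $r=\frac12\min\{1,\rho(Cn_0\Lambda/D,CN)\}$. We may assume $r>0$. For large $C$ we have $r<\rho(Jm,J(N-m))$. By Lemma \ref{aff}, some prior $\pi$ satisfies
\begin{equation}\label{stable}
A_\pi(m,N-m,\sqrt2r)\ge1-\eta .
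\end{equation}
Let $\psi=\sqrt{q_\pi}\in L_2(\mR^N)$. For $\bm u\in\mR^{n_0}$, define the unit vector $\Psi(\bm u)=\psi(\cdot-(\bm u,\bm 0))$. Let $\bX$ be the target design matrix and draw $f$ from $\pi$. Given the designs, the $N$ responses in the datasets $\{0\}\cup\cA$ have density $\Psi(\bX\bbeta^{(0)})^2$. For every $\bbeta\in r\Theta$, the vector $\bX\bbeta$ has the law of $\bm U\sim N(\bm 0,r^2\bI_{n_0})$.

\textbf{Step 1.} We show that $\Psi$ is close to a function of low degree. Let $\Psi(\bm U)=\sum_{S\subseteq[n_0]}\Psi_S$ be the orthogonal Hoeffding decomposition,
\[
\Psi_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\mE\{\Psi(\bm U)\mid U_i,\,i\in T\}.
\]
The weights $\omega_S=\mE\|\Psi_S\|_2^2$ sum to one. Let $\bm U^T$ be $\bm U$ with the coordinates in $T$ resampled independently. Since $\psi$ is invariant under permutations of its arguments, every $T$ of size $m$ satisfies
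\[
\sum_{S\cap T=\emptyset}\omega_S=\mE\langle\Psi(\bm U),\Psi(\bm U^T)\rangle=A_\pi(m,N-m,\sqrt2r).
\]
A uniformly random $T$ of size $m$ misses $S$ with probability at most $(1-m/n_0)^{|S|}$. This is at most $e^{-1}$ when $|S|\ge n_0/m$. Averaging over $T$ and using \eqref{stable} gives $\sum_{|S|\ge n_0/m}\omega_S\le2\eta$.

Let $d$ be the largest integer strictly below $n_0/m$, so that $0\le d\le D/(128\Lambda)$. With $\Psi_{\le d}=\sum_{|S|\le d}\Psi_S$, we have $\mE\|\Psi-\Psi_{\le d}\|_2^2\le2\eta$.

\textbf{Step 2.} We pass to a subspace of small dimension. Round each $U_i$ to the nearest multiple of $\tau$ in $[-\bar N,\bar N]$, and let $\tilde\Psi$ be $\Psi$ evaluated at the rounded vector. Except with probability $1/\bar N$, every coordinate moves by at most $\tau$. Condition 2 and $(\sqrt a-\sqrt b)^2\le|a-b|$ then give $\|\Psi-\tilde\Psi\|_2^2\le n_0\bar N^{-2}$. Hence $\mE\|\Psi-\tilde\Psi\|_2^2\le3/\bar N$.

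Each component $\tilde\Psi_S$ takes at most $(3\bar N/\tau)^{|S|}$ values. Thus $\tilde\Psi_{\le d}$ lies in a nonrandom subspace $\mathcal V\subset L_2(\mR^N)$ with
\[
\dim\mathcal V\le(1+3n_0\bar N/\tau)^d\le e^{2\Lambda d}\le e^{D/64}.
\]
Let $\Pi$ be the orthogonal projection onto $\mathcal V$. By orthogonality of the Hoeffding components,
\begin{equation}\label{close}
\mE\|\Psi-\Pi\Psi\|_2^2\le\mE\|\Psi-\Psi_{\le d}\|_2^2+\mE\|(\Psi-\tilde\Psi)_{\le d}\|_2^2\le2\eta+3/\bar N .
\end{equation}

\textbf{Step 3.} We count dimensions. Fix the designs, the sources outside $\cA$ and any randomization of $\check\bbeta$. The events $E_{\bbeta}=\{\|\check\bbeta-\bbeta\|<r/2\}$, $\bbeta\in r\Theta$, are then disjoint subsets of $\mR^N$. Let $\{\phi_i\}$ be an orthonormal basis of $\mathcal V$. By the Cauchy--Schwarz inequality, $\{\Pi\Psi(\bm u)\}^2\le\sum_i\phi_i^2$ pointwise for every $\bm u$. Therefore
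\[
\sum_{\bbeta\in r\Theta}\int_{E_{\bbeta}}\{\Pi\Psi(\bX\bbeta)\}^2\le\dim\mathcal V .
\]
Now use $\Psi^2\le2(\Pi\Psi)^2+2(\Psi-\Pi\Psi)^2$, take expectations, and apply \eqref{pack} and \eqref{close}:
\[
\frac1{|\Theta|}\sum_{\bbeta\in r\Theta}\sum_f\pi(f)\,\mP_{\bbeta,f}(E_{\bbeta})\le2e^{-D/64}+4\eta+\frac6{\bar N}\le\frac12 .
\]
Some pair $(\bbeta,f)$ thus has $\mP_{\bbeta,f}(\|\check\bbeta-\bbeta\|\ge r/2)\ge1/2$. \qed

\subsection{Proof of Corollary \ref{adapt}}
At most $e^\Lambda$ of the classes $\cF(2^{-j})$, $j\ge0$, are nonempty. Draw scores for each, and let a witness also specify $j$. There are now at most $e^{4s\Lambda}$ witnesses. Step 2 in the proof of Theorem \ref{upper} holds for any score, and Step 3 applies to the smallest of these classes that contains $f$. This proves sufficiency. For necessity, apply Theorem \ref{lower} to $\cF(t)$. \qed

\section{Proofs in Section \ref{sec:explicit}}
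\subsection{Proof of Theorem \ref{spectral}($i$)}
Let $w=1$ on $(-1,1)$ and $w=w_j=\min(1,M2^{-j}\nu_j)$ on $\mathcal B_j$. This function is even, bounded and integrable, so it is the Fourier transform of a real continuous $\kappa\in L_2$. For $r\le1$, guess the sign of $\theta$ by that of
\[
Z=\frac1{mM}\sum_{i=1}^m\sum_{l=1}^M\{\kappa(y_i-rz_i-e_l)-\kappa(y_i+rz_i-e_l)\}.
\]
By symmetry we may take $\theta=r$. A summand is then $h=\kappa(\epsilon-e)-\kappa(\epsilon+2rz-e)$, with mean
\[
\mu=\frac1{2\pi}\int w|\hat f|^2(1-e^{-2r^2\xi^2})\,d\xi\ge cI_M(r).
\]
The term $r^2$ in $I_M$ comes from $|\hat f(\xi)|\ge1-L\xi^2/2\ge1/2$ on $|\xi|\le L^{-1/2}$.

Use $f\le L$, Plancherel's theorem and $w^2\le w$. They give $\mE\{\mE(h\mid\epsilon,z)^2\}\le2L\mu$ and $\mE\{\mE(h\mid e)^2\}\le L\mu$. Since $2^jw_j\le M\nu_j$, they also give
\[
\mE h^2\le\frac L\pi\int w^2(1-e^{-2r^2\xi^2})\,d\xi\le CMI_M(r).
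\]
By the variance decomposition of a two-sample U-statistic,
\[
\var(Z)\le\frac{2L\mu}m+\frac{L\mu}M+\frac{\mE h^2}{mM}\le\frac{C\mu}m .
\]
Hence $\mP(Z\le0)\le C/\{mI_M(r)\}$. After enlarging $C$, this is at most $1/4$ at $r=r_M(C/m)\le\sqrt{C/m}\le1$. The bound for $\hat\bbeta$ follows from Theorem \ref{upper}, because $I_{cN}\ge cI_N$ for $c\le1$. \qed

\subsection{Proof of Theorem \ref{spectral}($ii$)}
\textbf{Step 1.} We construct a prior. With ${\rm sinc}(x)=\sin(x)/x$, let $f_0$ be the density proportional to ${\rm sinc}^4\{(x-\pi)/4\}+{\rm sinc}^4\{(x+\pi)/4\}$. It is even, $\hat f_0$ is supported in $[-1,1]$, $f_0\asymp(1+x^4)^{-1}$ and $|f_0'|\lesssim(1+x^4)^{-1}$.

Take a nonzero real Schwartz function $\varphi$ with $\hat\varphi$ supported in $\{1<|\xi|<2\}$. Choose $T_0\ge1$ with $\sum_{l\ne0}|\langle\varphi,\varphi(\cdot-lT_0)\rangle|\le\|\varphi\|_2^2/2$. Put $\varphi_{jl}(x)=\varphi(2^jx-lT_0)$ for $l\in[2^j]$. These functions are centred in $(0,T_0]$, so rapid decay gives, uniformly in $j$ and $l$,
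\begin{equation}\label{decay}
\sum_l|\varphi_{jl}(x)|\le\frac C{1+x^4},\qquad\int(1+x^4)|\varphi_{jl}(x)|\,dx\le C2^{-j}.
\end{equation}
The same bounds hold for $2^{-j}\varphi_{jl}'$. For $\sigma_{jl}\in[-1,1]$, define
\[
f_\sigma=f_0+c_0\sum_j\sqrt{\nu_j}\sum_l\sigma_{jl}\varphi_{jl}.
\]
For a small absolute $c_0$, \eqref{decay} gives $f_0/2\le f_\sigma\le2f_0$. All moments of $\varphi$ vanish, so $f_\sigma$ is a density with mean zero.

When the $\sigma_{jl}$ are signs, the choice of $T_0$ gives $\|\sum_l\sigma_{jl}\varphi_{jl}\|_2^2\asymp1$. Thus $\int_{\mathcal B_j}|\hat f_\sigma|^2\asymp\nu_j$ with absolute constants, and $f_\sigma\in\cF_\nu$. We take the signs independent and uniform, and $\bbeta^{(0)}$ uniform on $r\Theta$ with $r\le1$.

\textbf{Step 2.} We reduce to one observation. The vector $\bm U=\bX\bbeta^{(0)}$ is $N(\bm 0,r^2\bI)$ and is independent of the errors. Let $\bm Y$ collect all $N$ responses, and let $\bm\epsilon_{-i}$ collect all errors other than the $i$th target error $\epsilon_i$. The chain rule gives
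\[
\MI(\bbeta^{(0)};\bX,\bm Y)\le\MI(\bm U;\bm Y)\le\sum_{i=1}^{n_0}\MI(U_i;\bm Y,\bm U_{-i})=n_0\,\MI(U_1;U_1+\epsilon_1\mid\bm\epsilon_{-1}).
\]
Given $\bm\epsilon_{-1}$, the density of $\epsilon_1$ is $\bar f=f_{\bar\sigma}$, where $\bar\sigma=\mE(\sigma\mid\bm\epsilon_{-1})$. Write $\nabla_ug=g(\cdot-u)-g$ and $\|g\|_*^2=\int(1+x^4)g^2$. Take $\bar f$ as the reference density and bound the Kullback--Leibler divergence by the $\chi^2$ divergence. Since $\bar f\ge f_0/2$,
\begin{equation}\label{loo}
\MI(\bbeta^{(0)};\bX,\bm Y)\le Cn_0\,\mE\|\nabla_{U_1}\bar f\|_*^2 .
\end{equation}

\textbf{Step 3.} We bound the posterior means. Conditioning also on the other signs can only increase $\mE\bar\sigma_{jl}^2$. Given those signs, let $f_\pm$ be the two possible densities and $p_\pm=f_\pm^{\otimes(N-1)}$. The second moment of the posterior mean is then
\[
\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le N\int(\sqrt{f_+}-\sqrt{f_-})^2\le CN2^{-j}\nu_j ,
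\]
by \eqref{decay}. Hence $\mE\bar\sigma_{jl}^2\le C\min(1,N2^{-j}\nu_j)$.

\textbf{Step 4.} Put $g_j=\sum_l\bar\sigma_{jl}\varphi_{jl}$. The Cauchy--Schwarz inequality and \eqref{decay} give $g_j^2\le C\sum_l\bar\sigma_{jl}^2|\varphi_{jl}|$, and similarly for $2^{-j}g_j'$. Therefore
\[
\|g_j\|_*^2+4^{-j}\|g_j'\|_*^2\le C2^{-j}\sum_l\bar\sigma_{jl}^2 .
\]
Since $1+(x+u)^4\le8(1+x^4)(1+u^4)$, any smooth $g$ satisfies $\|\nabla_ug\|_*^2\le C(1+u^4)\min(\|g\|_*^2,u^2\|g'\|_*^2)$. Multiplication by $x^2$ does not enlarge the Fourier support, so the functions $\nabla_ug_j$ are orthogonal for $\|\cdot\|_*$. It follows that
\[
\|\nabla_u\bar f\|_*^2\le C(1+u^4)\Big\{u^2+\sum_j\nu_j\min(1,4^ju^2)\,2^{-j}\sum_l\bar\sigma_{jl}^2\Big\}.
\]
The variable $U_1\sim N(0,r^2)$ is independent of $\bar\sigma$. By Step 3, the right side of \eqref{loo} is at most $Cn_0I_N(r)$.

Take $r=r_N(cD/n_0)$, which is at most $1$. By Fano's inequality and \eqref{pack}, every estimator has error at least $r/2$ with average probability at least $1-32(CcD+\log2)/D$. This is at least $1/2$ for small $c$ and large $D$. \qed

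\subsection{Proofs of Corollaries \ref{power} and \ref{jump}}
For $|u|\le1$, Plancherel's theorem gives $\|\nabla_uf\|_2\le C|u|^\alpha$ in Corollary \ref{power} and $\|\nabla_uf\|_2\le CQ|u|$ in Corollary \ref{jump}. For $T\ge2$, the variance bound gives $\|\nabla_uf\|_1\le\sqrt{2T}\|\nabla_uf\|_2+CT^{-2}$. Taking $T\asymp\bar N$ shows that Condition 2 holds with $\log(1/\tau)\lesssim\log p$. Thus $s\Lambda\asymp D\asymp s_0\log p$. By Theorem \ref{spectral}, the minimax error lies between constant multiples of $r_N(c/m)$ and $r_N(C/m)$.

For $\cF_\alpha$, put $h=N^{-1/(2\alpha+1)}$. The product of the first two factors in the sum \eqref{info} is of order $2^{-2\alpha j}$ when $2^j\le1/h$, and of order $N2^{-(4\alpha+1)j}$ otherwise. Summing the geometric series gives
\begin{equation}\label{Ipower}
I_N(r)\asymp
\begin{cases}
r^{2\alpha},&h\le r\le1,\\
r^2h^{2\alpha-2},&r<h,\ \alpha>1/4,\\
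Nr^2\log(eh/r),&r<h,\ \alpha=1/4,\\
Nr^{4\alpha+1},&r<h,\ \alpha<1/4 .
\end{cases}
\end{equation}
Solving $I_N(r)\asymp1/m$ gives the stated rate. When $f$ is known, the proof of Theorem \ref{spectral}($ii$) with fixed signs gives the lower bound $m^{-1/\alpha}$. It is attained by simulating a source of size $\lceil m^{1+1/(2\alpha)}\rceil$.

In Corollary \ref{jump}, $I_N(r)=r^2+(N/Q)\min(1,Q^2r^2)$. If $N/Q\le x/2$, then $r_N(x)^2\asymp x$. If $N/Q\ge x$, then $r_N(x)^2=x/(1+NQ)$. Take $x\asymp1/m$. \qed

\section{Proofs in Section \ref{sec:fast}}
\subsection{Proof of Theorem \ref{fast}}
We use the following standard bound \citep{BRT,RWY}. Let $\bX$ have $n'\ge Cs'\log p$ independent centred Gaussian rows, with covariance eigenvalues in $[1/L,L]$. Outside an event of probability $Ce^{-cn'}$, for every $s'$-sparse $\bm\theta$ and every $\bm\zeta$ with $\|\bX^\top\bm\zeta/n'\|_\infty\le\lambda/2$, the LASSO with response $\bX\bm\theta+\bm\zeta$ and penalty $\lambda$ satisfies
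\begin{equation}\label{lasso}
\|\hat{\bm\theta}-\bm\theta\|\le C\sqrt{s'}\lambda .
\end{equation}

We also need that, for $s_0$-sparse $\bbeta$ and any $\bm v$,
\begin{equation}\label{hard}
\|H(\bm v)-\bbeta\|\le1.1\|\bm v-\bbeta\| .
\end{equation}
To see this, let $S$ be the retained set and $T$ the support of $\bbeta$. Then $H(\bm v)-\bbeta=(\bm v-\bbeta)_{S\cup T}-\bm v_{T\setminus S}$. Each entry of $\bm v$ on $T\setminus S$ is dominated in modulus by at least $100s_0$ entries on $S\setminus T$, where $\bm v$ and $\bm v-\bbeta$ agree. Hence $\|\bm v_{T\setminus S}\|\le\|\bm v-\bbeta\|/10$.

By \eqref{Ipower}, $I_N(t_l)\ge c\,1.1^{2\alpha l}I_N(r)$. For any prescribed $C_4$, a large enough $C_2$ therefore ensures that
\begin{equation}\label{budget}
n_0I_N(t_l)\ge C_4\,l^9s_0\log p,\qquad1\le l\le l_0 .
\end{equation}
As $I_N(t_l)\le2$, this also gives $M'\ge n'\ge cC_4l^7s_0\log p$.

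For the initial fits, condition on the errors and bound their sum of squares by Markov's inequality. Gaussian tail bounds, \eqref{lasso} and \eqref{hard} then give $\|\bm b_k-\bbeta^{(k)}\|\le1/2\le t_{l_0}$ for $k=0,1$, except with probability $\gamma/2$.

We now show that stage $l$ reduces both errors from $t=t_l$ to $t_{l-1}$, except with probability $\gamma/(4l^2)$. Condition on the earlier stages, fix $k$, and write $\bm\Delta=\bbeta^{(k)}-\bm b_k$. This vector is $102s_0$-sparse. If $\|\bm\Delta\|\le t/2$, the error before thresholding is at most $3t/4$. Assume therefore that $t/2<\|\bm\Delta\|\le t$. Put $\gamma_l=c\gamma/l^2$ with $c$ small.

\textbf{Step 1.} We identify the population regression. Given $g$, Gaussian integration by parts yields
\[
g(\epsilon+\bm x^\top\bm\Delta)=\mu\,\bm x^\top\bm\Delta+\zeta,\qquad\mu=\mE\{g'(\epsilon+\bm x^\top\bm\Delta)\mid g\},\qquad\mE(\bm x\zeta\mid g)=\bm 0 .
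\]
Let $F=1+\sum_{2^j\le1/t}4^j\nu_jw_j$. Since $\nu_jw_j$ decreases at least geometrically, $t^2F\asymp I_N(t)$.

Each residual is an error plus an independent Gaussian variable of variance at most $Lt^2$, and $\hat\kappa_t$ is supported in $|\xi|\le2/t$. Hence, for some $v\le2Lt^2$,
\[
\mE\mu=\frac1{2\pi}\int\xi^2\hat\kappa_t|\hat f|^2e^{-v\xi^2/2}d\xi\asymp F .
\]
The $\hat e_i$ have a density bounded by $L$. Using also $2^jw_j\le N\nu_j$ and $N/M'\le Cl^2$, we obtain
\[
\var(\mu)\le\frac C{M'}\int\xi^4\hat\kappa_t^2|\hat f|^2\le\frac{CF}{M't^2},\qquad
\mE\|g\|_2^2\le\int\xi^2\hat\kappa_t^2\Big(|\hat f|^2+\frac1{M'}\Big)\le Cl^2F .
\]
By \eqref{budget} and the inequalities of Chebyshev and Markov, $\mu\ge cF$ and $\|g\|_2^2\le Cl^4F$, except with probability $2\gamma_l$.

\textbf{Step 2.} We control the LASSO noise given $g$. Let $z$ be $\bm x^\top\bm\Delta$ divided by its standard deviation. Write $\bm x=\bm az+\bm x^\perp$, where $\|\bm a\|_\infty\le\sqrt L$ and $\bm x^\perp$ is centred Gaussian and independent of $(z,\zeta)$.

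Since $f\le L$, we have $\mE\{g(\epsilon+\bm x^\top\bm\Delta)^2\mid\bm x,g\}\le L\|g\|_2^2$. The projection $\mu\bm x^\top\bm\Delta$ therefore has variance at most $L\|g\|_2^2$, and $\mE\{(1+z^2)\zeta^2\mid g\}\le C\|g\|_2^2$.

Apply Chebyshev's inequality to $\sum_iz_i\zeta_i$ and Markov's inequality to $\sum_i\zeta_i^2$. Apply the Gaussian tail bound to $\sum_i\bm x_i^\perp\zeta_i$ given the $\zeta_i$. Except with probability $3\gamma_l$,
\[
\Big\|\frac1{n'}\sum_i\bm x_i\zeta_i\Big\|_\infty\le C\|g\|_2\sqrt{\frac{\log(p/\gamma_l)}{n'\gamma_l}}\le\frac\lambda2
\]
for large $C_3$. Outside a further event of probability $\gamma_l$, \eqref{lasso} and \eqref{budget} give, for large $C_4$,
\[
\|\hat{\bm\theta}_k-\mu\bm\Delta\|^2\le\frac{Cl^9Fs_0\log p}{n_0}\le\frac{CF^2t^2}{C_4}\le\Big(\frac{\mu t}5\Big)^2 .
\]

\textbf{Step 3.} We now have $\|\hat{\bm\theta}_k-\mu\bm\Delta\|\le0.4\mu\|\bm\Delta\|$, so the cosine of the angle between $\hat{\bm\theta}_k$ and $\bm\Delta$ is at least $0.9$. The squared error before thresholding is at most
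\[
\|\bm\Delta\|^2-0.45\,t\|\bm\Delta\|+t^2/16\le(0.8t)^2 .
\]
In both cases, \eqref{hard} bounds the new error by $0.88t\le t_{l-1}$. Summing the failure probabilities shows that the final error is at most $t_0=r$ with probability at least $1-\gamma$. Finally, \eqref{Ipower} gives the order of $r^2$. It also gives $r\gtrsim n_0^{-1/(2\alpha)}$, so $l_0=O(\log n_0)$. \qed

\end{document}
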